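# Marton Coding Is Not Optimal for Deterministic Three-Receiver Broadcast Channels with a Common Message

Claude

*Autonomous unpublished manuscript*

*Abstract*—Marton coding achieves the capacity region of a deterministic broadcast channel (BC) if there are two receivers, or if all messages are private. We show that it can fail with three receivers and a common message. For every $k$, we construct deterministic 3-receiver BCs with two degraded message sets on which a zero-error code beats, by arbitrarily many bits, the $k$-letter extensions of both the Nair-El Gamal inner bound and the seven-auxiliary Marton region. When two receivers want the common message and the third wants only a private message of rate $R_1$, Marton coding loses at most $R_1/4$ in common rate, and the constant $1/4$ is best possible for every $k$. For a common message sent to two deterministic receivers with non-causal side information (SI) $S$ at the transmitter, the Nair-El Gamal-Chia rate is within $H(S)/4$ of capacity, and this constant is also best possible. An explicit channel over a prime field is given as an example.

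## I. INTRODUCTION

Deterministic channels are among the best understood cases of Cover's broadcast problem [1]. Their private-message capacity region was found by Marton [2] and Pinsker [3], and the result holds for any number of receivers [6, Ch. 8]. For two receivers, the region with a common message is due to Gel'fand and Pinsker [4] and Han [5]. Superposition and binning are optimal in all these cases.

With three receivers and two degraded message sets, Nair and El Gamal [7] found the capacity region of the multilevel BC (MBC). For the general channel they gave an inner bound that combines indirect decoding with Marton coding. The capacity region of that channel is listed as an open problem in [6, Ch. 8].

Channels with non-causal SI at the transmitter go back to [8]. For two receivers with private messages, revealing the state to a deterministic receiver does not enlarge the capacity region [9], [10]. Hajizadeh and Hodtani [11] suggested that the same holds with three receivers. They also gave an inner bound for the MBC with SI at the transmitter, and treated the deterministic MBC when every terminal knows the state. This leaves the question of what deterministic receivers can achieve when they share a message and do not know the state. The state can then have a cost [12]. The best general scheme known to us for two such receivers is that of Nair, El Gamal and Chia [13].

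Standard inner bounds are known to fail on some noisy channels. Padakandla and Pradhan [14] showed this for three private messages, and Nair and Yazdanpanah [15] for degraded message sets when two receivers decode both messages. Huang, Liu and Liu [16] showed that Marton's bound is not tight for two receivers; see also [17]. We know of no such example on a deterministic 3-receiver BC.

In this paper we prove the following for deterministic channels.

1. If two receivers share a message and the third has only a private one, the worst-case loss of Marton coding in common rate is one quarter of the private rate (Theorem 1).
2. With two degraded message sets, the Nair-El Gamal inner bound can be arbitrarily far from capacity (Theorem 2).
3. With two receivers, a common message and SI at the transmitter, the worst-case loss of the rate of [13] is one quarter of the state entropy (Theorem 3).

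The negative results hold for the $k$-letter extensions of the bounds, with channels that depend on $k$ and have very large alphabets. We do not obtain a general capacity formula.

In our channels, two receivers see the two ends of an edge of a graph, and the third sees a short piece of each end. The graph has many edges, but all its small subgraphs are sparse. Over a few letters, the two ends can have small mutual information only if one nearly determines the other. A long code instead sends many translates of one edge and shows the third receiver a different piece each time. It thus pays for the dependence between the ends only once. Edges of sparse graphs are a familiar source of non-extractable mutual information [19], and our graph is built from a subspace-evasive set in the sense of [20].

Section II contains definitions and three lemmas. Sections III, IV and V prove the three theorems. Examples appear in Section VI, and Section VII concludes.

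## II. BASIC DEFINITIONS AND PRELIMINARIES

### A. Basic definitions

All alphabets are finite, logarithms are to base 2, and $x^+=\max\{x,0\}$.

***Definition 1:*** A deterministic 3-receiver BC has outputs $Y_1,Y_2,Y_3$ that are functions of the input $X$. The messages $M_0,M_1$ are independent and uniform, with rates $R_0,R_1$. Receivers 2 and 3 decode $M_0$, and receiver 1 decodes $M_1$. The capacity region under vanishing average error probability is $\mathcal C$. If receiver 1 must also decode $M_0$, we have *degraded message sets*, with capacity region $\mathcal C_D\subseteq\mathcal C$.

We use the form of Marton coding that has rate splitting and one codebook for each set of receivers; see, e.g., [14], [21]. Let $\mathcal T$ be the family of nonempty subsets of $\{1,2,3\}$, and let $\mathcal T_i$ consist of those containing $i$. For a family $\mathcal F$, write $U_{\mathcal F}=(U_T:T\in\mathcal F)$.

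***Definition 2:*** The Marton region $\mathcal M$ is the closed convex hull of the pairs $(R_0,R_1)$ for which there exist random variables $(U_{\mathcal T},X)$ and numbers $r_T\ge0$ and $g_T\le H(U_T\mid U_{T'}:T'\supsetneq T)$ such that

$$r_2=r_3=0,\qquad \sum_T r_T=R_0+R_1,\qquad r_{23}\le R_0\le r_{23}+r_{123},\tag{1}$$

$$\sum_{T\in\mathcal U}g_T\le H(U_{\mathcal U}),\tag{2}$$

$$\sum_{T\in\mathcal D}r_T\le\sum_{T\in\mathcal D}g_T-H(U_{\mathcal D}\mid U_{\mathcal T_i\setminus\mathcal D},Y_i).\tag{3}$$

Here $\mathcal U\subseteq\mathcal T$ ranges over families closed under supersets. For each $i$, $\mathcal D\subseteq\mathcal T_i$ ranges over families closed under subsets within $\mathcal T_i$.

Codebook $T$ has message rate $r_T$, and its binning rate is the slack in the bound on $g_T$. Thus (2) and (3) are the covering and packing conditions. For degraded message sets one adds $r_{23}=0$, which gives a subset of $\mathcal M$.

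***Definition 3:*** $\mathcal N$ is the closed convex hull of the inner bound of [7] for the general 3-receiver BC with two degraded message sets. We need only two of the constraints of that bound:

$$2R_0+R_1\le\Lambda,\qquad 2R_0+2R_1\le\Lambda+I(X;Y_1|W),\tag{4}$$

where

$$\Lambda=I(V_2;Y_2)+I(V_3;Y_3)-I(V_2;V_3|W)+I(X;Y_1|V_2,V_3),$$

and $W\to V_2\to(V_3,X)$ and $W\to V_3\to(V_2,X)$ are Markov chains.

***Definition 4:*** A deterministic BC with SI has two outputs $Y_2,Y_3$ that are functions of $(X,S)$. The state is i.i.d. and known non-causally to the transmitter alone. Its common-message capacity is $C$. The rate $G$ of [13] is the supremum over $p(w,u_2,u_3,x|s)$ of

$$\min\left\{G_2,\ G_3,\ \tfrac12\big(G_2+G_3-I(U_2;U_3|W,S)\big)\right\},\tag{5}$$

where $G_i=I(W,U_i;Y_i)-I(W,U_i;S)$. If both receivers also know the state, the capacity is $C^*=\max_{p(x|s)}\min_iH(Y_i|S)$; cf. [11, Proposition 2.2].

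Each bound can be applied to $n$ uses of the channel and divided by $n$. We write $\mathcal M^{(k)}$ and $\mathcal N^{(k)}$ for the closed convex hulls of the regions so obtained with $n\le k$, and $G^{(k)}$ for the largest such rate.

### B. Preliminaries

All three bounds are controlled by the same entropy expression.

***Lemma 1:*** Let $Y_1$ be a function of $(Y_2,Y_3)$. If $(R_0,R_1)$ satisfies (1)–(3), or satisfies (4), then for some $(W,X)$,

$$2R_0+R_1\le H(Y_2)+H(Y_3)-I(Y_2;Y_3|W),\tag{6}$$

$$2R_0+2R_1\le H(Y_2)+H(Y_3)+H(Y_1|W)-I(Y_2;Y_3|W).\tag{7}$$

For a channel with SI in which $S$ is a function of $(Y_2,Y_3)$, (7) holds with $Y_1=S$, $R_1=H(S)$, and $R_0$ equal to (5).

*Proof:* For random variables $V_2,V_3$ that each determine $W$, put

$$\Omega=H(W)+H(V_2,V_3,Y_1)-H(V_2|Y_2)-H(V_3|Y_3).$$

We have $H(V_i|Y_i)=H(W|Y_i)+H(V_i|W,Y_i)$ and

$$H(V_2,V_3,Y_1)\le H(W,Y_2,Y_3)+H(V_2|W,Y_2)+H(V_3|W,Y_3).$$

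Hence $\Omega\le H(W)+H(W,Y_2,Y_3)-H(W|Y_2)-H(W|Y_3)$, which equals the right side of (6). It remains to bound the left sides of (6) and (7) by $\Omega$ and $\Omega+H(Y_1|W)$, respectively.

For (1)–(3), take $W=(U_{23},U_{123})$ and $V_i=U_{\mathcal T_i}$. Add (3) for $(i,\mathcal D)=(2,\mathcal T_2)$, $(3,\mathcal T_3)$ and $(1,\{1\})$. Then apply (2) to $\mathcal T$ and to $\{23,123\}$. This gives

$$\begin{aligned}R_0+R_1+r_{23}+r_{123}\le{}&H(W)+H(U_{\mathcal T})-H(U_1|U_{12},U_{13},U_{123},Y_1)\\&-H(V_2|Y_2)-H(V_3|Y_3).\end{aligned}$$

The left side is at least $2R_0+R_1$. The right side is at most $\Omega$, because $H(U_{\mathcal T})\le H(V_2,V_3,Y_1)+H(U_1|V_2,V_3,Y_1)$.

Now add also (3) for $(1,\{1,12,13\})$, and use $\{1,12,13,23,123\}$ in place of $\{23,123\}$. The left side becomes $2R_0+2R_1$. The term $H(W)$ becomes $H(W,V_1)-H(V_1|U_{123},Y_1)$, which is at most $H(W)+H(Y_1|W)$.

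For (4), the Markov chains let us replace $V_i$ by $(W,V_i)$ without changing any term. Then $\Lambda=\Omega$ and $I(X;Y_1|W)=H(Y_1|W)$.

For (5), take $V_i=(W,U_i)$. Then

$$G_2+G_3-I(U_2;U_3|W,S)=\Omega+H(S|W)-2H(S).\qquad∎$$

Call a bipartite graph *$(t,\Delta)$-sparse* if every subgraph with at most $t$ vertices on each side has an orientation with all out-degrees at most $\Delta$. Here $t$ is an integer.

***Lemma 2:*** Let $(A,B)$ be a random edge, with any distribution, of a $(t,\Delta)$-sparse graph. For $1\le D<t$,

$$\Pr\left\{p(A|B)\le\tfrac1D,\ p(B|A)\le\tfrac1D\right\}\le\frac{4\Delta}{D}+\frac{I(A;B)+1}{\log(t/D)}.$$

*Proof:* The negative part of $\log\frac{p(A,B)}{p(A)p(B)}$ has mean at most $\max_{x>0} x\log(1/x)<1$. By Markov's inequality, the event $p(A,B)>(t/D)p(A)p(B)$ therefore has probability at most $(I(A;B)+1)/\log(t/D)$. It remains to bound the mass of the edges with

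$$p(a,b)\le\frac{\min\{p(a),p(b)\}}{D},\qquad p(a,b)\le\frac tD\,p(a)p(b).\tag{8}$$

Call a vertex heavy if its probability exceeds $1/t$. Each side has fewer than $t$ heavy vertices. Orient the subgraph that they induce, and charge each edge to its tail. The edges satisfying (8) with two heavy ends then have mass at most $2\Delta/D$.

Put $u(a)=\min\{1,tp(a)\}$ and $v(b)=\min\{1,tp(b)\}$. Every other edge satisfying (8) has $u(a)v(b)\ge tD\,p(a,b)$. This follows from the first inequality in (8) if one end is heavy, and from the second if neither is.

Both $u$ and $v$ have entries in $[0,1]$ with sum at most $t$. Each is therefore a convex combination of indicators of sets of size at most $t$. By bilinearity and sparsity, $\sum_{\text{edges}}u(a)v(b)\le2t\Delta$. So these other edges also have mass at most $2\Delta/D$. ∎

Let $\mathcal V=\mathbb F_2^{m\ell}\times\mathbb F_2^m$. For $f:\mathbb F_2^{m\ell}\to\mathbb F_2^m$, let $\Gamma_f$ be the bipartite graph on two copies of $\mathcal V$ in which $a=(\alpha,\alpha')$ and $b=(\beta,\beta')$ are adjacent when

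$$\alpha'+\beta'=f(\alpha+\beta).\tag{9}$$

If $(a,b)$ is an edge, so is $(a+z,b+z)$ for every $z\in\mathcal V$.

***Lemma 3:*** If $m\ge2t(\ell+2)+2$, there is an $f$ for which $\Gamma_f$ is $\big(t,(\ell+2)\log(2t)\big)$-sparse.

*Proof:* Put $c=\ell+2$ and $\lambda(u)=(1,u,f(u))$. We first find $f$ such that every set of vectors $\lambda(u)$ of rank $d\le2t$ has at most $cd$ elements.

Choose $f$ uniformly at random. A violation yields points $u_1,\dots,u_d$ and $(c-1)d$ further points, all distinct, such that each further $\lambda(u)$ is a subset sum of $\lambda(u_1),\dots,\lambda(u_d)$. There are at most $2^{m\ell d+cd^2}$ choices of $u_1,\dots,u_d$ and the subsets, and each choice determines the further points. If the points are distinct, the required values of $f$ occur with probability $2^{-m(c-1)d}$. The probability of a violation is thus at most

$$\sum_{d=1}^{2t}2^{d(cd-m)}\le\sum_{d\ge1}4^{-d}<1.$$

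Fix an $f$ with no violation, and a subgraph with at most $2t$ vertices. Identify a left vertex $a$ with $(0,a)$ and a right vertex $b$ with $(1,b)$. Label each edge by the sum of its ends, which is $\lambda(\alpha+\beta)$. The labels span a space of dimension at most $2t$.

The Rado-Horn theorem [22] states that a finite set of vectors is a union of $c$ linearly independent sets if each of its subsets has size at most $c$ times its rank. It therefore splits the labels into $c$ independent classes. If we extend one class to a basis, the edges with labels in that class become edges of a Boolean cube.

The subgraph of a cube induced on $N$ vertices can be oriented with out-degrees at most $\log N$. To see this, split the vertices along a nonconstant coordinate, orient both parts inductively, and direct the matching between them out of the smaller part. Doing this for each of the $c$ classes proves the lemma. ∎

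## III. DETERMINISTIC BROADCAST CHANNEL WITH A MESSAGE COMMON TO TWO RECEIVERS

***Theorem 1:***

(a) For every deterministic 3-receiver BC, if $(R_0,R_1)\in\mathcal C$ and $R_0\ge R_1/4$, then $(R_0-R_1/4,\,R_1)\in\mathcal M$.

(b) For all integers $k\ge1$ and $\ell\ge2$, there is a deterministic 3-receiver BC with a zero-error code of rates $R_0^*\ge R_1^*=2\ell$ such that every pair in $\mathcal M^{(k)}$ satisfies

$$R_0+R_1\le R_0^*+R_1^*-\tfrac14R_1^*+\log(k\ell^2)+8.$$

***Corollary 1.1:*** Letting $\ell\to\infty$ shows that $1/4$ in (a) cannot be replaced by a smaller constant, even if $\mathcal M$ is replaced by $\mathcal M^{(k)}$ for a fixed $k$.

***Proof of (a):***

*Outer bound:* Take a reliable sequence of codes, and let $X$ be the input at a uniformly chosen time. Fano's inequality gives, for $i=2,3$ and $T\in\{2,3,23\}$,

$$H(Y_i^n|M_0)\le n\big(H(Y_i)-R_0\big)+o(n),$$

$$nR_1-o(n)\le H(Y_1^n|M_0)\le\min\Big\{nH(Y_1),\ \sum_{i\in T}H(Y_i^n|M_0)+nH(Y_1|Y_T)\Big\}.$$

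Pass to a limit point of the input distributions. With $\rho_i=H(Y_i)-R_0$ and $e_T=(R_1-H(Y_1|Y_T))^+$, we obtain

$$R_1\le H(Y_1),\qquad\rho_i\ge e_i,\qquad\rho_2+\rho_3\ge e_{23}.\tag{10}$$

Put $d_i=(e_{23}-\rho_i)^+$. By (10), $d_2+d_3\le e_{23}\le R_1$. Let $\Theta\in\{2,3\}$ be independent of $X$, with probabilities $\theta_i=d_i/(d_2+d_3)$. If $d_2=d_3=0$, take any probabilities. Then $(1-\theta_i)d_i\le(d_2+d_3)/4$, so for $i=2,3$,

$$H(Y_i)-\theta_ie_i-(1-\theta_i)e_{23}\ \ge\ R_0-(1-\theta_i)d_i\ \ge\ R_0-R_1/4.\tag{11}$$

*Choice of auxiliaries:* Take $U_{123}=\Theta$, $U_{23}=Y_\Theta$, $U_i=Y_i$ for $i=1,2,3$, and $U_{12},U_{13}$ constant. Set $r_1=R_1$ and $r_{23}=R_0-R_1/4$, with all other $r_T$ zero.

First condition on $\Theta=2$, and put

$$g_1=R_1,\qquad g_{23}=H(Y_2)-e_2,\qquad g_3=H(Y_3|Y_2)-e_{23}+e_2,$$

with all other $g_T$ zero. Since $0\le e_{23}-e_2\le H(Y_3|Y_2)$, these values are admissible and $g_3\ge0$. Conditions (2) follow from $R_1\le H(Y_1)$ and the definition of $e_T$. Conditions (3) reduce to $r_1\le g_1$, $g_3\ge0$, and

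$$r_{23}\le H(Y_2)-e_2\ \text{ at receiver 2},\qquad r_{23}\le H(Y_3)-e_{23}\ \text{ at receiver 3}.$$

Make the symmetric choice for $\Theta=3$. Average each $g_T$ over $\Theta$, and then set $g_{123}=H(\Theta)$. Every condition becomes the average of its two conditional versions. The two averaged bounds on $r_{23}$ hold by (11). ∎

***Proof of (b):***

*The channel:* Set

$$h=4k\ell^2,\qquad t=2^{h-1},\qquad m=2t(\ell+2)+2,$$

and take $f$ from Lemma 3. Write $\alpha=(\alpha_1,\dots,\alpha_m)$ with blocks $\alpha_j\in\mathbb F_2^\ell$, and likewise for $\beta$. An input is a triple $(j,a,b)$, where $1\le j\le m$ and $(a,b)$ is an edge of $\Gamma_f$. The outputs are

$$Y_1=(\alpha_j,\beta_j),\qquad Y_2=(j,a),\qquad Y_3=(j,b).\tag{12}$$

Put $L=\log|\mathcal Y_2|=\log|\mathcal Y_3|=\log m+m(\ell+1)$.

*Encoding:* The code has length $m$. The common message consists of a permutation $\pi$ of $\{1,\dots,m\}$ and vectors $z_2,\dots,z_m\in\mathcal V$. Put $z_1=0$, and let $z_{i,j}$ be the $j$th $\ell$-bit block of $z_i$. The private message is any sequence $(\sigma_i,\tau_i)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$, $1\le i\le m$.

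The encoder defines one edge $(a,b)$ by

$$\alpha_{\pi(i)}=\sigma_i+z_{i,\pi(i)},\qquad\beta_{\pi(i)}=\tau_i+z_{i,\pi(i)},\qquad\alpha'=0,\qquad\beta'=f(\alpha+\beta).$$

At time $i$ it sends $(\pi(i),a+z_i,b+z_i)$.

*Decoding:* Receiver 1 observes $(\sigma_i,\tau_i)$ at time $i$. Receivers 2 and 3 read $\pi$, and recover $z_i$ by subtracting the first received vector from the $i$th. Since $m!\ge(m/e)^m$, the rates are

$$R_0^*=\frac{\log m!}{m}+(m-1)(\ell+1)\ge L-\ell-3,\qquad R_1^*=2\ell.\tag{13}$$

*Bound on Marton coding:* The main step is the following lemma.

***Lemma 4:*** Put $\gamma=9+2\log(k\ell^2)$. For $n\le k$ and every distribution of $X^n$ on the channel (12),

$$H(Y_1^n)-I(Y_2^n;Y_3^n)\le n(\ell+\gamma).$$

*Proof:* Since $H(Y_1^n)\le2n\ell$, we may assume $I(Y_2^n;Y_3^n)\le n\ell$. The inequality $I(Y_1^n;Y_2^n)\le I(Y_2^n;Y_3^n)+H(Y_1^n|Y_3^n)$ gives

$$H(Y_1^n)-I(Y_2^n;Y_3^n)\le\sum_{i=1}^n\big[H(Y_{1i}|Y_{2i})+H(Y_{1i}|Y_{3i})\big].\tag{14}$$

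Fix $i$, and let $(A,B)$ be the edge sent at time $i$. Then $I(A;B)\le k\ell$. Put $D=2h^2$. Let $E=2$ if $p(B|A)>1/D$. Otherwise let $E=3$ if $p(A|B)>1/D$, and let $E=0$ in the remaining case.

The graph is $(t,\Delta)$-sparse with $\Delta=(\ell+2)h$, so $4\Delta/D\le1/\ell$. Since $h\ge16$,

$$\log(t/D)=h-2-2\log h\ge3h/8\ge\ell(k\ell+1).$$

Lemma 2 now gives $\Pr\{E=0\}\le2/\ell$.

For $s=2,3$, the output $Y_{1i}$ has at most $2^\ell$ possible values given $Y_{si}$. If also $E=s$, it has at most $D$ possible values. Conditioning on the indicator of $\{E=s\}$ yields

$$H(Y_{1i}|Y_{si})\le1+\Pr\{E=s\}\log D+\Pr\{E\ne s\}\,\ell.$$

Each summand in (14) is therefore at most

$$2+\log D+\ell\,(1+\Pr\{E=0\})\le\ell+4+\log D=\ell+\gamma.\qquad∎$$

Apply (7) to $n\le k$ channel uses, and apply Lemma 4 conditionally on each value of $W$. Every pair in $\mathcal M^{(k)}$ then satisfies

$$R_0+R_1\le L+(\ell+\gamma)/2.$$

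By (13), $R_0^*+R_1^*\ge L+\ell-3$, and (b) follows. ∎

***Remark 1.1:*** Every pair in $\mathcal C$ satisfies $R_0+R_1\le\max H(Y_1,Y_2)\le L+\ell$. The code above is thus within three bits of the sum capacity.

## IV. DETERMINISTIC BROADCAST CHANNEL WITH DEGRADED MESSAGE SETS

***Theorem 2:*** For all integers $k\ge1$ and $\ell\ge2$, there is a deterministic 3-receiver BC and a pair $(\bar R_0,\bar R_1)\in\mathcal C_D$, achieved with zero error, such that every pair in $\mathcal N^{(k)}\cup\mathcal M^{(k)}$ satisfies

$$4R_0+3R_1\le4\bar R_0+3\bar R_1-\ell+2\log(k\ell^2)+24.$$

***Corollary 2.1:*** For no fixed $k$ does the $k$-letter extension of the Nair-El Gamal inner bound give the capacity region of all deterministic 3-receiver BCs with two degraded message sets, even to within a constant number of bits.

***Proof:*** We place a second channel in parallel with (12). Its purpose is to deliver the common message of (12) to receiver 1.

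*The channel:* Let $Q$ be a power of 2 with $\log Q\ge2L$. An input of the second channel is a pair $\xi,\eta\in\mathbb F_Q^2$ with

$$\xi_2+\eta_2=\xi_1\eta_1.\tag{15}$$

The outputs of the combined channel are

$$\bar Y_1=(Y_1,\xi,\eta),\qquad\bar Y_2=(Y_2,\xi),\qquad\bar Y_3=(Y_3,\eta).$$

Note that $\bar Y_1$ is a function of $(\bar Y_2,\bar Y_3)$.

*Encoding:* Use the code of Section III on the first channel. Its common message has at most $2^{mL}\le Q^{m/2}$ values, and $m$ is even. Write this message as $m/2$ symbols of $\mathbb F_Q$.

For each such symbol $\mu$, take three new common symbols $c_1,c_2,c_3$ and two new private symbols $x,x'$, all in $\mathbb F_Q$. Use the second channel twice, with inputs

$$\xi=(c_1,c_2),\qquad\eta=(x,\ c_1x-c_2),$$

$$\xi'=(x',\ (c_1+\mu)x'-c_3),\qquad\eta'=(c_1+\mu,\ c_3).$$

*Decoding:* Receivers 2 and 3 know $\mu$ from the first channel. Receiver 2 reads $c_1,c_2$ from $\xi$, and then $c_3$ from $\xi'$. Receiver 3 reads $c_1,c_3$ from $\eta'$, and then $c_2$ from $\eta$. Receiver 1 sees all four vectors, and reads $c_1,c_2,c_3,x,x'$ and $\mu$. Thus all three receivers decode the entire common message.

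The rates are $\bar R_0=R_0^*+\frac32\log Q$ and $\bar R_1=2\ell+\log Q$. By (13),

$$4\bar R_0+3\bar R_1\ge4L+9\log Q+2\ell-12.\tag{16}$$

*Bound on the two regions:* We use the entropy form of a standard averaging estimate over finite fields; cf. [23].

***Lemma 5:*** Every random pair satisfying (15) has $H(\xi,\eta)-2I(\xi;\eta)\le\log Q+3$.

*Proof:* Let $\mathsf N$ be the incidence matrix of (15), let $\mathsf J$ be the all-ones matrix, and put $\mathsf N_0=\mathsf N-\mathsf J/Q$. Every vertex has $Q$ neighbors. Two distinct vertices $\xi,\xi'$ have one common neighbor if $\xi_1\ne\xi_1'$, and none otherwise. Hence

$$\mathsf N_0\mathsf N_0^{\top}=\mathsf N\mathsf N^{\top}-\mathsf J=Q\,\mathsf I-\mathsf B,$$

where $\mathsf B$ is block diagonal with all-ones blocks. So $\|\mathsf N_0\|_{2\to2}\le Q^{1/2}$, and clearly $\|\mathsf N_0\|_{1\to\infty}\le1$. Riesz-Thorin interpolation gives $\|\mathsf N_0\|_{3/2\to3}\le Q^{1/3}$. Hölder's inequality gives the same bound for $\mathsf J/Q$.

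The vectors $p(\xi)^{2/3}$ and $p(\eta)^{2/3}$ have $3/2$-norm one. By Jensen's inequality,

$$H(\xi,\eta)-\tfrac23H(\xi)-\tfrac23H(\eta)\le\log\sum_{\xi,\eta}\mathsf N(\xi,\eta)\,p(\xi)^{2/3}p(\eta)^{2/3}\le\log(2Q^{1/3}).$$

Multiplying by 3 proves the lemma. ∎

Consider $n\le k$ uses of the combined channel with any input distribution, and let $Z_i$ be the pair $(\xi,\eta)$ sent at time $i$. Repeated use of

$$I(A,A';B,B')\ge I(A';B')+I(A;B|A',B')$$

shows that $I(\bar Y_2^n;\bar Y_3^n)\ge\sum_iI_i+I(Y_2^n;Y_3^n|Z^n)$, where $I_i$ is the mutual information between the two halves of $Z_i$ given $Z^{i-1}$. Also,

$$H(\bar Y_1^n)=\sum_iH(Z_i|Z^{i-1})+H(Y_1^n|Z^n).$$

Applying Lemmas 5 and 4 to the conditional distributions gives

$$H(\bar Y_1^n)-2I(\bar Y_2^n;\bar Y_3^n)\le n(\log Q+3+\ell+\gamma).\tag{17}$$

Now add (6) and (7), and apply (17) conditionally on $W$. Since $\log|\bar{\mathcal Y}_2|=\log|\bar{\mathcal Y}_3|=L+2\log Q$, both regions satisfy

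$$4R_0+3R_1\le4L+9\log Q+\ell+\gamma+3.$$

Comparing this with (16) proves the theorem. ∎

## V. DETERMINISTIC BROADCAST CHANNEL WITH SIDE INFORMATION

***Theorem 3:***

(a) Every deterministic two-receiver BC with SI satisfies $C\le G+H(S)/4$.

(b) For all integers $k\ge1$ and $\ell\ge2$, there is such a channel with $H(S)=2\ell$ for which

$$C\ge C^*-3,\qquad G^{(k)}\le C^*-\tfrac14H(S)+\log(k\ell^2)+5.$$

***Corollary 3.1:*** For every $k$, the supremum of $(C-G^{(k)})/H(S)$ over these channels with $H(S)>0$ is exactly $1/4$.

***Proof of (a):*** Since $H(S^n|M_0)=nH(S)$, the derivation of (10) and (11) applies with $Y_1=S$, $R_1=H(S)$ and $R_0=C$. In this case $e_T=I(S;Y_T)$.

Take $\Theta$ independent of $(X,S)$, and put $W=(\Theta,Y_\Theta)$ and $U_i=Y_i$ in (5). Then $I(U_2;U_3|W,S)=0$, and $G_i$ equals the left side of (11). Hence $G\ge C-H(S)/4$. ∎

***Proof of (b):***

*The channel:* Keep $m$ and $f$ from Section III, and let $S=(\sigma,\tau)$ be uniform on $\mathbb F_2^\ell\times\mathbb F_2^\ell$. The input is $(j,\alpha,\alpha',\beta)$. The channel overwrites $\alpha_j$ by $\sigma$ and $\beta_j$ by $\tau$, and then computes $\beta'$ from (9). It outputs $Y_2=(j,a)$ and $Y_3=(j,b)$.

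Given $S$, each output has $2^{L-\ell}$ possible values, and a uniform input makes both outputs uniform. Thus $C^*=L-\ell$.

*Achievability:* Use the code of Section III with the state sequence in place of the private message. The overwriting then changes nothing, so $C\ge L-\ell-3$.

*Bound on $G^{(k)}$:* The triple $(S,Y_2,Y_3)$ always has the form (12). By (7) and Lemma 4,

$$2G^{(k)}+4\ell\le2L+\ell+\gamma,$$

which gives the stated bound. ∎

***Remark 3.1:*** Adding a receiver whose output equals $Y_2$ turns this channel into a deterministic MBC with SI. The region of [11, Theorem 1] requires

$$R_0\le\min\{I(U;Y_2)-I(U;S),\ I(V;Y_3)-I(U,V;S)\}.$$

This is at most (5) with $W=U$, $U_3=V$ and $U_2$ constant. That region and its $k$-letter extension therefore also fall short by about $H(S)/4$ for large $\ell$. Yet revealing the state to the receivers raises the common-message capacity of this channel by at most three bits.

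## VI. EXAMPLES

### A. An explicit channel

The function $f$ above is chosen at random, and the gap is small relative to $L$. We now give an explicit channel on which coding over pairs of letters gains a fixed factor.

Let $q$ be an odd prime and $d=\lceil q^{1/4}\rceil$. For $x\in\mathbb F_q=\{0,\dots,q-1\}$, put $\mathrm{hi}_s(x)=\lfloor x/d^s\rfloor$ and $\mathrm{lo}_s(x)=x\bmod d^s$. An input is $(j,a,b)$ with $j\in\{1,2\}$, $a,b\in\mathbb F_q^2$ and

$$a_2-b_2=(a_1-b_1)^2.\tag{18}$$

The outputs are $Y_2=(j,a)$, $Y_3=(j,b)$ and $Y_1=(\sigma,\tau)$, where

$$\begin{aligned}j=1:&\quad\sigma=\mathrm{hi}_1(a_1),&&\tau=\mathrm{hi}_1(b_1);\\ j=2:&\quad\sigma=(\mathrm{lo}_1(a_1),\mathrm{hi}_2(a_2)),&&\tau=(\mathrm{lo}_1(b_1),\mathrm{lo}_2(b_2)).\end{aligned}$$

For each $j$, both $\sigma$ and $\tau$ have at most $d^3$ values.

***Proposition 1:*** The largest sum rate in $\mathcal C$ is at least $\frac{110}{44}\log q-\frac32$. The largest sum rate in $\mathcal M$ is at most $\left(\frac{109}{44}+o(1)\right)\log q$ as $q\to\infty$.

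***Proof:***

*Achievability:* Restrict pairs of inputs to the form $(1,a,b),(2,a+z,b+z)$ with $z\in\mathbb F_q^2$. Receivers 2 and 3 both recover $z$. Let $z$ and the edge $(a,b)$ be independent and uniform. There are $q^3$ edges.

For a known $c$, the values $\mathrm{hi}_s(x)$ and $\mathrm{lo}_s(x+c)$ leave at most two possibilities for $x$. Given $z$, the two outputs of receiver 1 thus leave at most two possibilities for each of $a_1$ and $b_1$. By (18), each of these leaves at most two for $a_2$. Hence $H(Y_{11},Y_{12}|z)\ge3\log q-3$.

By the two-receiver deterministic theorem [2], [3], the rates $H(z)=2\log q$ and $H(Y_{11},Y_{12}|z)$ are jointly achievable per pair of uses. This gives the first claim.

*Bound on Marton coding:* By (7), it suffices to prove, uniformly over input distributions, that

$$H(Y_1)-I(A;B)\le\left(\tfrac{21}{22}+o(1)\right)\log q.\tag{19}$$

Classify the vertices on each side by the value of $\min\{\lfloor-\log p(\cdot)\rfloor,\lceil2\log q\rceil\}$. Let $\mathcal A,\mathcal B$ be the classes containing $A,B$, and let $\mathcal E$ be the set of edges between them. Class number $i$ has at most $2^{i+1}$ vertices, so $H(A)\ge\mathbb E\log|\mathcal A|-1$, and likewise for $B$.

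Write $|\mathcal A|=q^x$, $|\mathcal B|=q^y$ and $|\mathcal E|=q^w$. The two classes and $j$ together have entropy $O(\log\log q)$. The left side of (19) is therefore at most $(\mathbb E\varphi+o(1))\log q$, where

$$\varphi=\min\left\{w,\ x+\tfrac34,\ y+\tfrac34,\ \tfrac32\right\}+w-x-y.$$

Equation (18) says that the point $(a_1,a_2-a_1^2)$ lies on the line with slope $-2b_1$ and intercept $b_1^2+b_2$. So the graph has no 4-cycle. Assume $x\ge y$; the other case is symmetric. Counting paths of length two gives $|\mathcal E|\le|\mathcal A|+|\mathcal B||\mathcal A|^{1/2}$. Up to $o(1)$, one of the following holds:

- $w\le x$, and then $\varphi\le3/4$;
- $w\le y+x/2$, and then $\varphi\le\min\{y,(3-x)/2\}$.

Suppose that $\varphi>\frac{21}{22}+\epsilon$ for a fixed $\epsilon>0$ and large $q$. Then $\frac{21}{22}<y\le x<\frac{12}{11}$, and so $x<\frac87y$.

Stevens and de Zeeuw [24] proved that $M$ points and $N$ lines in $\mathbb F_q^2$ have $O((MN)^{11/15})$ incidences, provided $M^{7/8}<N<M^{8/7}$ and $M^{-2}N^{13}\ll q^{15}$. Both conditions hold here. Hence $x+y\ge\frac{15}{11}w-o(1)$, and

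$$\varphi\le\min\left\{w,\tfrac32\right\}-\tfrac4{11}w+o(1)\le\tfrac{21}{22}+o(1).$$

This contradiction proves (19). ∎

Incidence bounds over prime fields were used earlier to study the information in a point-line pair in [25].

### B. Coordination

In the broadcast coordination problem of Cuff, Permuter and Cover [18], a node observes an i.i.d. sequence $S^n$ and sends messages of rates $R_2,R_3$ to two other nodes. These must produce $Y_2^n,Y_3^n$ whose joint type with $S^n$ approaches a target distribution. The inner bound of [18] consists of the pairs satisfying, for some $W$,

$$R_i\ge I(S;W,Y_i),\qquad R_2+R_3\ge I(S;W,Y_2)+I(S;W,Y_3)+I(Y_2;Y_3|S,W).\tag{20}$$

Their outer bound is $R_i\ge I(S;Y_i)$ and $R_2+R_3\ge I(S;Y_2,Y_3)$.

***Proposition 2:*** The least sum rate in (20) is at most $3/2$ times the optimal sum rate, and the factor $3/2$ cannot be improved.

***Proof:*** Take an achievable pair with, say, $R_2\le R_3$. The choice $W=Y_2$ gives the sum rate $I(S;Y_2)+I(S;Y_2,Y_3)$, which is at most $\frac32(R_2+R_3)$ by the outer bound.

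For sharpness, let the target be the output distribution of (12) under a uniform input, with $k=1$ and $S=Y_1$. The sum bound in (20) equals $2H(S)-H(S|W)+I(Y_2;Y_3|W)$. By Lemma 4, this is at least $3\ell-\gamma$.

Now use the code of Section III with $S^m$ as the private message and $\pi$ the identity. Let $z_1,\dots,z_m$ be independent, uniform and known to all nodes. Sending $\alpha$ to one node and $(\beta,\beta')$ to the other costs $2\ell+1$ bits per letter. For each $i$, the vectors $a+z_i$ and $\alpha+\beta$ are independent and uniform, so the $i$th edge is uniform.

Over independent blocks, the expected distance of the joint type from the target tends to zero. The same holds for some fixed choice of the shifts. Finally, $(3\ell-\gamma)/(2\ell+1)\to3/2$. ∎

## VII. CONCLUSION

Single-letter superposition and binning, and each of their fixed finite-letter extensions, can fall short of capacity on a deterministic 3-receiver BC with a common message. This happens even with degraded message sets. When the common message is for two receivers, the worst-case loss is one quarter of the third receiver's rate. When that receiver is replaced by a state known to the transmitter, it is one quarter of the state entropy. A computable description of these capacity regions remains open.
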